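\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EABF}{\mathrm{EABF}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{How many expected Bayes Factors certify\\
a numerical posterior distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Bayesian inverse problems the forward map (FM) is evaluated by a numerical solver.
\cite{CCM2016} bound the expected deviation from 1 of the Bayes Factor (BF) of the numerical
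against the exact model, and take a small deviation as a sign of an accurate posterior.
We ask when BFs alone imply this accuracy. One prior is not enough, so we count how many are needed.
1) With $n$ observations, deviations of at most $\eps$ under $n+1$ explicit priors force an expected
posterior error of order $\sqrt{n\eps}$, and no finite family of priors improves the square root.
2) For an analytic FM this rate requires $D+1$ priors, where $D$ is the dimension of the closure of
the range of the FM with respect to entire functions of Gaussian growth. For small noise, and away
from a null set of parameters, $D+1$ suffice.
3) For a generic smooth FM, even of one parameter, $n$ priors give no power of $\eps$ at all.
Logistic growth needs exactly three priors at equally spaced times and $n+1$ at rationally
independent times. A heat equation with one unknown also needs exactly three.
\end{abstract}

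\section{Introduction}\label{sec:intro}

Bayesian Uncertainty Quantification (UQ) of an inverse problem starts from a prior $\mu$ for a
parameter $\theta\in\R^d$ and data $y\in\R^n$, which are noisy observations of a Forward Map (FM)
$f(\theta)$. The FM is usually defined by an ODE or a PDE, and a solver replaces it with an
approximation $g(\theta)$. There are then two posteriors and two marginal likelihoods. The ratio of
the latter is the Bayes Factor (BF) of the numerical against the exact model.

A small solver error is known to give a small posterior error \citep{Stuart2010,Sprungk2020}.
To obtain working tolerances, \cite{Capistran2016} proposed to look at the BF. \cite{CCM2016}
averaged its deviation from 1 over the data and bounded this expected absolute BF (EABF) by the
global error of the solver. \cite{Christen2017} extended the bound to Banach spaces. The approach
is motivated by the expectation that a BF near 1 means nearly equal posteriors. The theorems,
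however, start from the solver error, and leave open what the BF itself implies.

With one prior it may imply nothing. Let $\theta\in\R^2$ be the initial state of a harmonic
oscillator, and observe both coordinates at time $t$. Then $f$ is a rotation by the angle $t$,
while the implicit midpoint rule with step $h$ rotates by $(2t/h)\arctan(h/2)$. If the prior is
rotation invariant, the BF equals 1 for all data and all step sizes, although the posterior is
rotated by the whole phase error. Bias that escapes a BF is familiar in gravitational wave
astronomy \citep{Vallisneri2013}. A natural remedy is to compute the BF under several priors.
How many are needed, and what do they guarantee?

We have not found this question in the literature. \cite{Cvetkovic2025} give two-sided posterior
bounds in terms of the misfit, and note that for fixed data the marginal likelihood does not
determine the misfit. \cite{Modrak2025} show that simulation-based calibration can detect any wrong
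posterior, with a test quantity that depends on that posterior. The closest result is that of
\cite{BGY2026}: more than $2d+1$ generic densities determine a diffeomorphism from their
pushforwards. That is a uniqueness theorem for noise-free data. A BF sees a pushforward only after
convolution with the Gaussian noise, and undoing the convolution normally leads to logarithmic
rates. This is so for a monotone map and one measure \citep{Rigollet2019}, and for the recovery of
a manifold \citep{Genovese2012}.

We show that enough priors remove the logarithmic loss and give a square root rate, which is
optimal. We also determine how many are enough. The number is not a function of $d$: it is governed
by the equations that the outputs of the FM satisfy.

Section~\ref{sec:setting} fixes the notation and section~\ref{sec:main} contains the theorems and
their proofs, followed by some remarks. In sections~\ref{sec:ODE} and~\ref{sec:PDE} we compute the
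number of priors for an ODE and for a PDE. Section~\ref{sec:discussion} discusses what remains
open. Auxiliary lemmas are proved in the appendices.

\section{Setting}\label{sec:setting}

Let $\Theta\subset\R^d$ be compact, let the prior $\mu$ on $\Theta$ have a Lebesgue density, and
let $f=(f_1,\dots,f_n):\Theta\to\R^n$ be bounded and Borel. We assume
$$
y\mid\theta\sim N_n(f(\theta),\sigma^2I)
$$
with $\sigma$ known. A known correlation structure is reduced to this case by a linear change of
the data. We write $\gamma$ for the $N_n(0,\sigma^2I)$ density, $\Phi$ for the standard normal
distribution function and $|\cdot|$ for the Euclidean norm. The positive constants $c,C$ may change
from line to line, and never depend on $g$ or $\eps$.

\subsection{Global Error Control}

A numerical FM is a Borel map $g:\Theta\to\R^n$. It is \emph{admissible} if
$\sup_\Theta|g-f|\le K_0$, where the tolerance $K_0>0$ is fixed and does not tend to zero. We assume
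nothing else about the solver. In particular, its discretization may vary with $\theta$.

\subsection{Bayes Factors}

Under a prior $\nu$ the marginal likelihood is $P^g_\nu(y)=\int\gamma(y-g(\theta))\,d\nu$, and
$$
\EABF_\nu(g)=\int\frac12\left|1-\frac{P^g_\nu(y)}{P^f_\nu(y)}\right|P^f_\nu(y)\,dy
=\|P^g_\nu-P^f_\nu\|_{TV}.
$$
If $\phi$ is bounded and $w=\phi*\gamma$, then $\int w(g)\,d\nu=\int\phi P^g_\nu\,dy$. Hence
\begin{equation}\label{eq:test}
\left|\int\{w(g)-w(f)\}\,d\nu\right|\le(\sup\phi-\inf\phi)\,\EABF_\nu(g).
\end{equation}
The quantity we want to control is the expected error in the posterior under $\mu$,
$$
\Delta(g)=\int\|\mu^g(\cdot\mid y)-\mu^f(\cdot\mid y)\|_{TV}\,P^f_\mu(y)\,dy .
$$
The TV distance between the two joint laws of $(\theta,y)$ is
$$
J(g)=\int T(|g-f|/\sigma)\,d\mu,\qquad T(u)=2\Phi(u/2)-1 .
$$
The law $\mu^g(d\theta\mid y)P^f_\mu(y)\,dy$ is at distance $\Delta(g)$ from the exact joint law and
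at distance $\EABF_\mu(g)$ from the numerical one, so
\begin{equation}\label{eq:joint}
|\Delta(g)-J(g)|\le\EABF_\mu(g).
\end{equation}
The function $T$ is concave, $T(u)\le\min(1,u/\sqrt{2\pi})$ and $T(1)>1/3$. By concavity, with
$\kappa=K_0/T(K_0/\sigma)$, every admissible $g$ satisfies
\begin{equation}\label{eq:L1}
\int|g-f|\,d\mu\le\kappa\{\Delta(g)+\EABF_\mu(g)\}.
\end{equation}

A \emph{family of $k$ priors} consists of $\mu_0=\mu$ and arbitrary probability measures
$\mu_1,\dots,\mu_{k-1}$ on $\Theta$, which may depend on $f$. For such a family let
$$
E(g)=\max_j\EABF_{\mu_j}(g),\qquad
\omega(\eps)=\sup\{\Delta(g): g\text{ admissible},\ E(g)\le\eps\}.
$$
Thus $\omega(\eps)$ is the largest posterior error compatible with EABFs of at most $\eps$. The
family \emph{has the square root rate} if, for some $K_0>0$, $\omega(\eps)=O(\sqrt\eps)$ as
$\eps\to0$.

\subsection{The Hull Dimension}\label{sec:hull}

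Let $\cE$ be the set of entire functions $q$ on $\C^n$ that are real on $\R^n$ and satisfy
$|q(z)|\le Me^{A|z|^2}$ for some $M,A$. It is an algebra, it contains the polynomials, and by
Cauchy's estimates it is closed under differentiation.

Suppose that $f$ is real analytic on a connected open set $U\supset\Theta$. Let
$I(f)=\{q\in\cE: q\circ f=0\text{ on }U\}$, and define the \emph{hull dimension} of $f$ as
$$
D=n-\max_{\theta\in U}\dim\{\nabla q(f(\theta)):q\in I(f)\}.
$$
The maximum is attained at almost every $\theta$, since an analytic minor vanishes either
identically or on a null set. We have
\begin{equation}\label{eq:sandwich}
\max_\theta\operatorname{rank}f'(\theta)\le D\le\trdeg f,
\end{equation}
where $\trdeg f$ is the largest number of algebraically independent functions among the $f_i$.
The first inequality is the chain rule. For the second, let $f_1,\dots,f_m$ be a maximal independent
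set. For $i>m$ take a nonzero polynomial $q_i(x_1,\dots,x_m,x_i)\in I(f)$ of least degree in $x_i$.
Then $(\partial_iq_i)\circ f\not\equiv0$, so these $n-m$ polynomials have independent gradients at
$f(\theta)$ for almost every $\theta$.

\section{Main results}\label{sec:main}

Put $\bar f_i=\int f_i\,d\mu$, and fix $R\ge3\sigma$ with $|f_i-\bar f_i|\le R$ for all $i$. The
\emph{tilts} of $\mu$ are the priors
$$
d\mu_i=\left(1+\frac{f_i-\bar f_i}{R}\right)d\mu,\qquad i=1,\dots,n.
$$

\begin{theorem}\label{theo:sqrt}
(a) For the family formed by $\mu$ and its $n$ tilts, every numerical FM, admissible or not,
satisfies
\begin{equation}\label{eq:main}
\Delta(g)\le\frac{3R}{\sigma}\sqrt{nE(g)} .
\end{equation}
(b) For every finite family of priors, $\omega(\eps)\ge\sqrt\eps/3-\eps$ whenever
$0<\eps\le\min(1,K_0^2/\sigma^2)$.
\end{theorem}

\begin{proof}
(a) Translate the data so that $\bar f=0$. Let $s=\sqrt2R$ and $\tau=\sqrt{s^2-\sigma^2}\ge R$.
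The functions
$$
w_0(x)=-s^2e^{-x^2/2s^2},\qquad w_1(x)=s\sqrt{2\pi}\,\Phi(x/s)
$$
are the convolutions of the $N(0,\sigma^2)$ density with $-(s^3/\tau)e^{-y^2/2\tau^2}$ and
$s\sqrt{2\pi}\,\Phi(y/\tau)$, respectively. For $|a|\le R$ and $x\in\R$,
$$
w_0(x)-w_0(a)-a\{w_1(x)-w_1(a)\}=\int_a^x(u-a)e^{-u^2/2s^2}du\ge\frac{\min(|x-a|,R)^2}{2e},
$$
because the exponential is at least $1/e$ when $|u|\le2R$. Take $a=f_i(\theta)$ and
$x=g_i(\theta)$ and integrate. Since $f_i\,d\mu=R(d\mu_i-d\mu)$, we may apply (\ref{eq:test}) to each
term on the left. As $s^3/\tau+2Rs\sqrt{2\pi}\le(2\sqrt2+4\sqrt\pi)R^2<10R^2$, we get
\begin{equation}\label{eq:coord}
\int\min(|g_i-f_i|,R)^2\,d\mu\le20eR^2\max\{\EABF_\mu(g),\EABF_{\mu_i}(g)\}.
\end{equation}
Now $R^2\ge2\pi\sigma^2$, so $T(|v|/\sigma)^2\le(2\pi\sigma^2)^{-1}\sum_i\min(|v_i|,R)^2$ for all
$v\in\R^n$. By the Cauchy--Schwarz inequality,
$$
J(g)\le\sqrt{\frac{10e}{\pi}}\,\frac R\sigma\sqrt{nE(g)}\le2.95\,\frac R\sigma\sqrt{nE(g)} .
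$$
We may assume that the right side of (\ref{eq:main}) is less than 1. Then $\sqrt{E(g)}<1/9$ and
$E(g)\le\frac{R}{27\sigma}\sqrt{nE(g)}$, and (\ref{eq:joint}) gives the result.

(b) Let $\delta=\sigma\sqrt\eps$ and $g_\pm=f\pm\delta e_1$, where $e_1$ is the first basis vector.
Both maps are admissible and $J(g_\pm)=T(\sqrt\eps)>\sqrt\eps/3$. Moreover
$$
\frac12\left\|\frac{\gamma(\cdot-\delta e_1)+\gamma(\cdot+\delta e_1)}2-\gamma\right\|_{L^1}
\le\frac{\delta^2}4\|\partial_1^2\gamma\|_{L^1}\le\frac\eps2 .
$$
By Lemma~\ref{lem:mix} there is an admissible $g$ with $E(g)\le\eps$ and $J(g)\ge\sqrt\eps/3$.
Now use (\ref{eq:joint}).
\end{proof}

The square root is therefore the best possible rate. Our central result counts the priors that are
needed to reach it.

\begin{theorem}\label{theo:count}
Let $f$ be real analytic on a connected open set $U\supset\Theta$, with hull dimension $D$.

(a) A family that has the square root rate contains at least $D+1$ priors.

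(b) There are a relatively closed null set $N\subset U$ and $\sigma_0\in(0,\infty]$, depending only
on $f$, with the following property. If $\Theta\cap N=\emptyset$ and $\sigma<\sigma_0$, then $\mu$
together with $D$ of its tilts has the square root rate. If $D=\trdeg f$, we may take
$\sigma_0=\infty$.
\end{theorem}

\begin{proof}
(a) Let the family have $k$ priors, and let $r_j$ be the density with respect to $\mu$ of the
absolutely continuous part of $\mu_j$, so that $r_0=1$. We first find $w_0,\dots,w_{k-1}\in\cE$ such
that, for $\mu$-almost every $\theta$, the function $H_\theta=\sum_jr_j(\theta)w_j$ satisfies
\begin{equation}\label{eq:morse}
\nabla H_\theta(f(\theta))=0,\qquad\nabla^2H_\theta(f(\theta))\text{ is positive definite}.
\end{equation}

By hypothesis and (\ref{eq:L1}), there is $b>0$ such that
$\int|g-f|\,d\mu\le2\sqrt{bE(g)}\le\delta+bE(g)/\delta$ for all admissible $g$ and all $\delta>0$.
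Apply Lemma~\ref{lem:dual} and multiply by $\delta$. We obtain $w_j^\delta=\phi_j^\delta*\gamma$ with
$|\phi^\delta_j|\le b$, and $s_\delta\ge0$ with $\int s_\delta\,d\mu\le1$, such that
$H^\delta_\theta=\sum_jr_j(\theta)w_j^\delta$ satisfies
\begin{equation}\label{eq:delta}
\delta|v|-H^\delta_\theta(f(\theta)+v)+H^\delta_\theta(f(\theta))\le\delta^2s_\delta(\theta)
\qquad(|v|\le K_0).
\end{equation}
By Lemma~\ref{lem:gauss}(a) and Montel's theorem, along a sequence $\delta\to0$ each $w_j^\delta$
converges locally uniformly on $\C^n$, with all its derivatives, to some $w_j\in\cE$. By Fatou's
lemma, for $\mu$-almost every $\theta$ there are $S<\infty$ and a subsequence along which
$s_\delta(\theta)\le S$. Fix such a $\theta$, a unit vector $\xi$ and $t>S$. Putting
$v=\pm t\delta\xi$ in (\ref{eq:delta}) gives
$$
t\delta^2\mp t\delta\,\xi'\nabla H_\theta^\delta-\tfrac12t^2\delta^2\,\xi'\nabla^2H^\delta_\theta\,\xi
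\le S\delta^2+O(\delta^3),
$$
with derivatives taken at $f(\theta)$. Dividing by $\delta$ and passing to the limit, we find
$\xi'\nabla H_\theta=0$. Averaging the two signs and dividing by $\delta^2$, we find
$\frac12t^2\xi'\nabla^2H_\theta\,\xi\ge t-S>0$. This proves (\ref{eq:morse}).

We now turn (\ref{eq:morse}) into equations for the range of $f$. Let $W(x)$ be the $n\times k$
matrix with columns $\nabla w_j(x)$, and let $m$ be the largest rank of $W(f(\theta))$ on $U$. This
rank is attained almost everywhere and $\mu$ has a density. So it is attained at some $\theta_*$ at
which (\ref{eq:morse}) holds. Write $x_*=f(\theta_*)$ and $r=(r_j(\theta_*))_j$. Since $W(x_*)r=0$
and $r\ne0$, we have $m\le k-1$.

Permute rows and columns so that the first $m$ rows of $W$ are $(W_1\;W_2)$, with $W_1(x_*)$ square
and invertible. Split $r=(r^{(1)},r^{(2)})$ accordingly, and define
$$
\lambda(x)=\frac1{\det W_1(x_*)}
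\begin{pmatrix}-\adj W_1(x)\,W_2(x)\,r^{(2)}\\ \det W_1(x)\,r^{(2)}\end{pmatrix},
\qquad q(x)=W(x)\lambda(x).
$$
(If $m=0$, take $\lambda=r$.) The entries of $\lambda$ and $q$ lie in $\cE$, we have
$\lambda(x_*)=r$, and the first $m$ entries of $q$ vanish identically. For $\theta$ near $\theta_*$
the first $m$ rows of $W(f(\theta))$ span the others, so $q(f(\theta))=0$. By analyticity all $n$
entries of $q$ belong to $I(f)$. Finally,
$$
q'(x_*)=\nabla^2H_{\theta_*}(x_*)+W(x_*)\lambda'(x_*)
$$
is an invertible matrix plus a matrix of rank at most $m$. Its rank is at least $n-m$, and
therefore $D\le m\le k-1$.

(b) If $D=n$, use Theorem~\ref{theo:sqrt}. Otherwise choose $q_{D+1},\dots,q_n\in I(f)$ and order
the coordinates so that $\det(\partial_iq_l(f(\theta)))_{i,l>D}$ is not identically zero. Let $N$ be
its zero set, and put $h=\sum_lq_l^2$. If $\Theta\cap N=\emptyset$, the map
$x\mapsto(x_1,\dots,x_D,q_{D+1}(x),\dots,q_n(x))$ has an invertible derivative on the compact set
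$f(\Theta)$. By Taylor's formula there is $K_0\in(0,R]$ such that
\begin{equation}\label{eq:local}
|v|^2\le C\Big\{\sum_{i\le D}v_i^2+h(f(\theta)+v)\Big\}\qquad(\theta\in\Theta,\ |v|\le K_0).
\end{equation}
Let $|h(z)|\le Me^{A|z|^2}$ and $\sigma_0=(4A)^{-1/2}$. For $\sigma<\sigma_0$,
Lemma~\ref{lem:gauss}(b) shows that $e^{-A|x|^2}h(x)$ is the convolution of $\gamma$ with a bounded
function. Since $h\ge0$, $h\circ f=0$ and admissible maps are uniformly bounded, (\ref{eq:test})
gives $\int h(g)\,d\mu\le C\,\EABF_\mu(g)$.

Take the tilts $\mu_1,\dots,\mu_D$. Then (\ref{eq:coord}) and (\ref{eq:local}) give
$\int|g-f|^2d\mu\le CE(g)$, and (\ref{eq:joint}) gives $\Delta(g)\le C\sqrt{E(g)}$. If $D=\trdeg f$
we may use the polynomials of section~\ref{sec:hull}, for which $A$ is arbitrarily small.
\end{proof}

The last theorem describes what happens with fewer priors.

\begin{theorem}\label{theo:few}
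Write $L=\log(1/\eps)$.

(a) Suppose that $\mu\{|f-x|\le\rho\}\le C\rho^d$ for all $x\in\R^n$ and $\rho>0$. For every family
of $k\le d$ priors, every $K_0$ and all small $\eps$,
$$
\omega(\eps)\ge c\left(\frac{\log L}{L}\right)^{\frac{n-k+1}{d-k+1}} .
$$

(b) Suppose that $f$ is real analytic near $\Theta$ and injective on $\Theta$, and that
$(f_1,\dots,f_d)$ has a nonvanishing Jacobian on $\Theta$. For the family formed by $\mu$ and its
first $d$ tilts, for some $K_0$ and all small $\eps$,
$$
\omega(\eps)\le\exp(-cL/\log L).
$$

(c) Let $\mu$ be uniform on $\Theta=[0,1]^d$. There is a residual set of $f\in C^\infty(\Theta,\R^n)$
such that, for every $\sigma$, every $K_0$ and every family of $k\le n$ priors,
$$
\omega(\eps)\ge\exp\{-(\log L)^2\}
$$
along a sequence $\eps\to0$. In particular, $\omega(\eps)$ is not $O(\eps^\beta)$ for any $\beta>0$.
\end{theorem}

\begin{proof}
(a) The hypothesis forces $d\le n$. Let $Z$ and $m$ be as in Lemma~\ref{lem:alg}, and let
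$\rho\le1$. Among the points of $f(\Theta)$ within $\rho$ of $Z$, take a maximal $\rho$-separated set.
The open balls of radius $\rho/2$ about its points are disjoint and lie within $2\rho$ of $Z$. By
the tube bound (\ref{eq:tube}) there are at most $C(m\rho)^{n-k+1}\rho^{-n}$ of them. Hence
$$
\mu\{\dist(f,Z)\le\rho\}\le Cm^{n-k+1}\rho^{d-k+1}.
$$
This is at most $1/2$ for $\rho=cm^{-(n-k+1)/(d-k+1)}$. Lemma~\ref{lem:alg} then gives
$\omega(\eps)+\eps\ge c\rho$, and $\eps=o(\rho)$.

(b) The map $f$ embeds a neighborhood of $\Theta$ as an analytic submanifold of $\R^n$. Let $h$ be
the squared distance to this submanifold. It is real analytic near $f(\Theta)$, and
$h(f(\theta)+v)=|v^\perp|^2+O(|v|^3)$, where $v^\perp$ is the normal component of $v$. A tangent
vector is determined by its first $d$ coordinates. So (\ref{eq:local}) holds with $d$ in place of
$D$, for some small $K_0\le R$.

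A function that is real analytic near a compact subset of $\R^n$ can be approximated on it within
$Ce^{-cm}$ by polynomials of degree at most $m$ \citep{Siciak1962,Baouendi1974}. Let $h_m$
approximate $h$ in this way on the closed $K_0$-neighborhood of $f(\Theta)$. The $h_m$ are uniformly
bounded on a ball, so Bernstein's growth inequality gives, with $A=1/(8\sigma^2)$,
$$
|h_m(z)|\le C^m(1+|z|)^m\le(C\sqrt m)^me^{A|z|^2}\qquad(z\in\C^n).
$$
Apply Lemma~\ref{lem:gauss}(b) and (\ref{eq:test}) to $h_m$. For admissible $g$ with $E(g)\le\eps$,
$$
\int h(g)\,d\mu\le Ce^{-cm}+(C\sqrt m)^m\eps .
$$
For $m=\lfloor L/\log L\rfloor$ the last term is $\eps^{1/2+o(1)}$. We conclude with
(\ref{eq:coord}), (\ref{eq:local}) and (\ref{eq:joint}) as before.

(c) Let $f$ be in the residual set of Lemma~\ref{lem:generic}. Take a large $\ell$ with
$A_\ell(f)>a_\ell$, and put $\eps=e^{-\ell}$. In Lemma~\ref{lem:alg} we then have $km\le\ell$, so $Z$
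lies in the zero set of a nonzero polynomial of degree at most $\ell$. Thus
$\dist(f(\theta),Z)>a_\ell$ for some $\theta$. Since $f$ is Lipschitz, the distance exceeds $a_\ell/2$
on a set of measure at least $ca_\ell^d$. By Lemma~\ref{lem:alg},
$\omega(\eps)\ge ca_\ell^{d+1}-e^{-\ell}\ge\exp\{-(\log\ell)^2\}$.
\end{proof}

\subsection{Remarks on Theorems~\ref{theo:sqrt}, \ref{theo:count} and~\ref{theo:few}}

\begin{itemize}

\item The tilts require no new normalizing constants. Let $m_i^f(y)$ and $m_i^g(y)$ be the means of
$f_i-\bar f_i$ under the exact and the numerical posterior. Then
$P^g_{\mu_i}=(1+m_i^g/R)P^g_\mu$, and likewise for $f$, so
$$
\EABF_{\mu_i}(g)\le2\,\EABF_\mu(g)+\frac1{2R}\int|m_i^g-m_i^f|\,P^f_\mu\,dy .
$$
Hence, if the marginal likelihood and $n$ posterior means are accurate on average over the data,
so is the whole posterior. Since $J$ and the EABF are symmetric in $f$ and $g$, (\ref{eq:main}) also
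holds when $R$ and the tilts are built from a bounded numerical FM.

\item The factors $\sqrt n$ and $R/\sigma$ in (\ref{eq:main}) are both needed. Let $f(\theta)=\theta$
with $\mu$ uniform on $[-R,R]^n$. Consider the $2^n$ maps $g_i=\theta_i\pm\delta$, reflected at
$\pm R$. For small $\delta$ each has $J(g)\ge\sqrt n\,\delta/(6\sigma)$. Averaged over the signs, they
preserve $\mu$, and they move each tilt by $\delta^2/(4R^2)$ in TV, since its density changes only
within $\delta$ of two faces. With $\delta=R\sqrt\eps$, Lemma~\ref{lem:mix} gives
$\omega(\eps)\ge\frac R{6\sigma}\sqrt{n\eps}$ for small $\eps$.

\item The thresholds concern stability. For uniqueness two priors always suffice. Let
$\psi:\R^n\to[0,1]$ be Borel and injective, and let $d\mu_1\propto(1+\psi\circ f)\,d\mu$. If $E(g)=0$,
then $f$ and $g$ give the same pushforward of each prior, because the Fourier transform of $\gamma$
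has no zeros. So $\psi(g)^2$, $\psi(f)\psi(g)$ and $\psi(f)^2$ have the same $\mu$-integral, and
$g=f$ almost everywhere.

\item The hypothesis of Theorem~\ref{theo:few}(a) holds if $\mu$ has a bounded density and $f$ is an
immersion. For an analytic FM satisfying the hypotheses of Theorems~\ref{theo:count}(b)
and~\ref{theo:few}(a,b) there are thus two exact thresholds. It takes $d+1$ priors to beat every
power of $1/L$, and $D+1$ to reach $\sqrt\eps$.

\item Several tools are borrowed. The integral in the proof of Theorem~\ref{theo:sqrt} is a proper
scoring rule for a mean \citep{Savage1971}. Transporting several measures by one map is the subject
of \cite{Wang2022}. The functions $H_\theta$ resemble the nondegenerate dual certificates of sparse
deconvolution \citep{Denoyelle2017}. Locating a support through its defining equations is standard
in moment problems \citep{Wageringel2022}. The scale $L/\log L$ is that of moment matching in
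\cite{Rigollet2019}.

\end{itemize}

\section{Example using an ODE: Logistic growth}\label{sec:ODE}

The first example of \cite{CCM2016} is $X'=rX(1-X/K)$ with $X(0)=X_0>0$ known. Let
$\theta=(r,K)\in U=(0,\infty)\times(X_0,\infty)$, and observe $X$ at times $0<t_1<\dots<t_n$. With
$t=(t_1,\dots,t_n)$ and exponentials taken coordinatewise,
$$
f(\theta)=F(K,e^{-rt}),\qquad F_i(K,u)=\frac{KX_0}{X_0+(K-X_0)u_i}.
$$
The number of priors depends on the arithmetic of the design.

\begin{corollary}\label{cor:logistic}
Let $p$ be the dimension over $\mathbb Q$ of the span of $t_1,\dots,t_n$. Then
$D=\trdeg f=\min(n,p+1)$. Thus, for every $\sigma$, the square root rate requires $\min(n+1,p+2)$
priors, and this number suffices when $\Theta$ avoids a fixed closed null set.
\end{corollary}

\begin{proof}
The additive group generated by the $t_i$ has a basis $\beta_1,\dots,\beta_p$. Each $f_i$ is a
rational function of $K,e^{-r\beta_1},\dots,e^{-r\beta_p}$, so $\trdeg f\le\min(n,p+1)$. By
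(\ref{eq:sandwich}) it remains to bound $D$ from below.

Let $V\subset\R^n$ be the orthogonal complement of $\{a\in\Z^n:a\cdot t=0\}$. It contains $t$ and has
dimension $p$. Let $q\in I(f)$, fix $K$, and expand $q(F(K,u))=\sum_ac_au^a$ near $u=0$. For large
$r$ we have $\sum_ac_ae^{-r\,a\cdot t}=0$, with absolute convergence. By uniqueness of Dirichlet
series, each of the finite sums $\sum_{a\cdot t=\lambda}c_a$ is zero. For $\tau\in V$ the value of
$a\cdot\tau$ depends only on $a\cdot t$. Hence $q(F(K,e^{-\tau}))=0$ for all $\tau\in V$ with large
coordinates, and by analyticity for all $\tau\in V\cap(0,\infty)^n$.

So $\nabla q(f(\theta))$ is orthogonal to the range of the derivative of
$(K,\tau)\mapsto F(K,e^{-\tau})$, $\tau\in V$, at $\tau=rt$. Since
\begin{equation}\label{eq:recip}
1/F_i(K,e^{-\tau})=1/K+(1/X_0-1/K)e^{-\tau_i},
\end{equation}
an invertible diagonal matrix maps that range onto $V+\R\,(e^{rt_i}-1)_i$. If $p=n$, this is $\R^n$.
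If $p<n$, take $a\ne0$ orthogonal to $V$. The $t_i$ are distinct and positive, so
$\sum_ia_i(e^{rt_i}-1)\ne0$ except at isolated values of $r$, and the range has dimension $p+1$.
Therefore $D\ge\min(n,p+1)$. Now apply Theorem~\ref{theo:count}.
\end{proof}

For equally spaced times $t_i=it_1$, $n\ge2$, there is no exceptional set. Put $x_0=X_0$ and
$b_i=1/x_i-1/x_{i-1}$. By (\ref{eq:recip}), at $x=f(\theta)$ the $b_i$ form a geometric progression
with nonzero terms. So the polynomials
$$
q_i(x)=(x_1\cdots x_n)^2(b_ib_{i-2}-b_{i-1}^2),\qquad i=3,\dots,n,
$$
belong to $I(f)$. On $f(U)$ their Jacobian in $x_3,\dots,x_n$ is triangular with nonzero diagonal,
so $N=\emptyset$. An observation at time 0 only adds the equation that sets it equal to $X_0$.

\cite{CCM2016} use 26 equally spaced times in $[0,10]$. For this design three priors are necessary
and sufficient for the square root rate, at any noise level and on any compact $\Theta\subset U$.
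If $\mu$ has a bounded density, two priors give at best a logarithmic rate, because $f$ is an
immersion. If the 26 times are delayed by independent uniform amounts, however small, then $p=26$
almost surely and the square root rate takes 27 priors.

\section{Example using a PDE: the heat equation}\label{sec:PDE}

Consider $u_t=\theta u_{zz}$ on the circle $\R/\Z$, starting from a unit point source at $z=0$, with
unknown diffusivity $\theta\in U=(0,\infty)$. We observe $u$ at time 1 at the points
$z_1,\dots,z_n$. Then
$$
f(\theta)=F(4\pi\ii\theta),\qquad
F_j(\tau)=\sum_{\ell\in\Z}e^{\pi\ii\ell^2\tau+2\pi\ii\ell z_j}\quad(\operatorname{Im}\tau>0).
$$
Here $d=1$, but the modular symmetry of these theta series makes the hull a surface.

\begin{corollary}\label{cor:heat}
Suppose that the $z_j$ are rational and the numbers $\cos2\pi z_j$ are not all equal. Then
$D=\trdeg f=2$. Thus, for every $\sigma$, the square root rate requires three priors, and three
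suffice when $\Theta$ avoids a fixed discrete set.
\end{corollary}

\begin{proof}
The $F_j$ are theta constants with rational characteristics. Their products $F_jF_l$ are therefore
modular forms of weight one for some principal congruence subgroup $\Gamma(M)$
\citep[Chapter II, \S5]{Mumford1983}. The ratios $F_j/F_1=F_jF_1/F_1^2$ are then meromorphic
functions on a compact Riemann surface, whose function field has transcendence degree one. Hence
$\trdeg f\le2$.

Let $q\in I(f)$, so that $q\circ F=0$ on the upper half plane. Fix $\theta$ and put
$\tau=4\pi\ii\theta$; the coordinates of $F(\tau)$ are positive. Every coprime pair
$(a,b)\equiv(0,1)\bmod M$ is the bottom row of some $B\in\Gamma(M)$. The transformation law of the
products gives $F(B\tau)=\zeta F(\tau)$ for one of the square roots $\zeta$ of $a\tau+b$. This
$\zeta$ is a zero of the entire function
$$
Q(\zeta)=q(\zeta f(\theta)),
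$$
and different pairs give different zeros. Such pairs have positive density in $\Z^2$, so $Q$ has at
least $c\rho^4$ zeros in the disc $|\zeta|\le\rho$ for large $\rho$. But
$|Q(\zeta)|\le Ce^{C|\zeta|^2}$, and by Jensen's formula a nonzero function of this growth has only
$O(\rho^2)$ zeros there. So $Q\equiv0$.

It follows that $\nabla q(f(\theta))$ is orthogonal to $f(\theta)$ as well as to $f'(\theta)$. As
$\theta\to\infty$ we have $f_j=1+2e^{-4\pi^2\theta}\cos2\pi z_j+O(e^{-16\pi^2\theta})$, so some ratio
$f_j/f_l$ is not constant. Hence $f(\theta)$ and $f'(\theta)$ are independent for almost every
$\theta$, and $D\ge2$. Now apply (\ref{eq:sandwich}) and Theorem~\ref{theo:count}, in which $N$ is
the zero set of a nonzero analytic function of one variable.
\end{proof}

\section{Discussion}\label{sec:discussion}

The tolerance proposed by \cite{CCM2016} is safe: by (\ref{eq:joint}), a small global error
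controls the posterior directly. Our results concern the use of the BF as the measure of accuracy.
That use is justified if the BF is checked under enough priors and a square root is accepted. For a
generic smooth FM, enough means $n+1$. For an FM with exact relations among its outputs it can mean
very few.

Our lower bounds are for the worst solver error within a tolerance. The errors that attain them may
oscillate quickly in $\theta$, and a solver whose error has a known structure may be easier to
check. We have also not considered the cost of estimating an EABF, for which a reference solver
must stand in for $f$.

Two questions remain open. For $d<k\le D$ we know that the square root rate fails, and
Theorem~\ref{theo:few}(b) gives an upper bound, but we do not know the true rate. In particular, for
logistic growth at irrational times we have not excluded $\eps^{1/2-o(1)}$ with three priors. Also,
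when $D<\trdeg f$ we do not know whether the restriction $\sigma<\sigma_0$ is necessary.

\appendix

\section{Mixing of solvers and duality}

Fix a family of $k$ priors. Let $r_j$ be the density with respect to $\mu$ of the absolutely
continuous part of $\mu_j$. Define $u(g)\in L^1(\R^n)^k$ by
$$
u_j(g)=\int r_j(\theta)\{\gamma(\cdot-g(\theta))-\gamma(\cdot-f(\theta))\}\,d\mu,
\qquad\|u\|=\tfrac12\max_j\|u_j\|_{L^1}.
$$
The singular parts of the priors are carried by a $\mu$-null Borel set, on which we always set
$g=f$ in this appendix. This does not change $\Delta(g)$ or $J(g)$, and it gives $E(g)=\|u(g)\|$.
The first lemma is the approximate form of Lyapunov's convexity theorem \citep{Uhl1969}.

\begin{lemma}\label{lem:mix}
The set of triples $\left(\int|g-f|\,d\mu,\ J(g),\ u(g)\right)$, with $g$ admissible, has convex
closure in $\R^2\times L^1(\R^n)^k$.
\end{lemma}

\begin{proof}
The triple is a Bochner integral $\int G_g\,d\mu$, where $G_g(\theta)$ depends on $g$ only through
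$g(\theta)$. Given $g_1,g_2$ and $\eta>0$, approximate $G_{g_1}-G_{g_2}$ within $\eta$ in mean by a
simple function. Since $\mu$ has no atoms, some Borel set $B$ contains exactly half the mass of each
level set of that function. The map equal to $g_1$ on $B$ and to $g_2$ elsewhere is admissible. Its
triple differs from the midpoint by $\int(1_B-\frac12)(G_{g_1}-G_{g_2})\,d\mu$, which has norm at
most $\eta$. A closed set that contains its midpoints is convex.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $a,b>0$, and suppose that $\int|g-f|\,d\mu\le a+bE(g)$ for all admissible $g$. Then there are
$w_j=\phi_j*\gamma$ with $|\phi_j|\le b$ such that $H_\theta=\sum_jr_j(\theta)w_j$ satisfies
\begin{equation}\label{eq:dual}
\int\max_{|v|\le K_0}\{|v|-H_\theta(f(\theta)+v)+H_\theta(f(\theta))\}\,d\mu\le a .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mix} the pairs $(\int|g-f|\,d\mu,u(g))$ have convex closure. This closure is
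disjoint from the open convex set $O=\{(t,u):t>a+b\|u\|\}$. By the Hahn--Banach theorem there are a
nonzero continuous functional $\alpha t-\Lambda(u)$ and a number $a'$ such that the functional is at
most $a'$ on the pairs and at least $a'$ on $O$. Letting $t\to\infty$ in $O$ shows that $\alpha\ge0$.
If $\alpha=0$, then $\Lambda$ is bounded above on the whole space and so is zero, which is excluded.
We may therefore take $\alpha=1$.

Now $a+b\|u\|-\Lambda(u)\ge a'$ for all $u$, so $a'\le a$ and $\Lambda(u)\le b\|u\|$. Thus
$\Lambda(u)=\sum_j\int\phi_ju_j$ with $|\phi_j|\le b$, and every admissible $g$ satisfies
$$
\int\{|g-f|-H_\theta(g(\theta))+H_\theta(f(\theta))\}\,d\mu\le a .
$$
Let $v_1=0,v_2,\dots$ be dense in the ball $|v|\le K_0$. Take $g(\theta)-f(\theta)$ to be the first
maximizer of the integrand among $v_1,\dots,v_l$, and let $l\to\infty$. Monotone convergence gives
(\ref{eq:dual}).
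\end{proof}

\section{Gaussian smoothing and entire functions}

\begin{lemma}\label{lem:gauss}
(a) If $|\phi|\le1$, then $w=\phi*\gamma$ is entire and $|w(x+\ii y)|\le e^{|y|^2/2\sigma^2}$. On the
real ball $|x|\le\rho$ it is within $(\rho/\sigma)^m/\sqrt{m!}$ of its Taylor polynomial of degree
$m-1$ at 0.

(b) If $h\in\cE$ satisfies $|h(z)|\le Me^{A|z|^2}$ and $4A\sigma^2<1$, then
$e^{-A|x|^2}h(x)=(\phi*\gamma)(x)$ for a real $\phi$ with $|\phi|\le M(1-4A\sigma^2)^{-n/2}$.
\end{lemma}

\begin{proof}
(a) The first claim follows from $|\gamma(x+\ii y)|=\gamma(x)e^{|y|^2/2\sigma^2}$. The $m$th
derivative of $\gamma$ in a unit direction is $\sigma^{-m}\gamma$ times a Hermite polynomial of
mean square $m!$. So the same derivative of $w$ is at most $\sigma^{-m}\sqrt{m!}$ in absolute value,
and Taylor's formula applies.

(b) The entire function $Q(z)=h(z)\exp(-A\sum_jz_j^2)$ satisfies $|Q(x+\ii y)|\le Me^{2A|y|^2}$. Let
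$\xi,\xi'$ be independent $N_n(0,\sigma^2I)$ vectors and put $\phi(x)=\mathbb E\,Q(x+\ii\xi)$. This
function obeys the stated bound, and it is real because $\xi$ is symmetric. The law of $\xi'+\ii\xi$
is invariant under multiplication by $e^{\ii t}$, so the mean value property gives
$(\phi*\gamma)(x)=\mathbb E\,Q(x+\xi'+\ii\xi)=Q(x)$.
\end{proof}

\section{Algebraic sets near the range of the Forward Map}

We use the following tube bound \citep{Wongkew1993,Basu2023}. Let $Z\subset\R^n$ be a real algebraic
set of dimension at most $k-1<n$, defined by polynomials of degree at most $\ell$. For a ball $B$ and
all $\rho>0$,
\begin{equation}\label{eq:tube}
\operatorname{vol}\{x\in B:\dist(x,Z)\le\rho\}\le C(\ell\rho)^{n-k+1},
\end{equation}
where $C$ depends only on $n$ and the radius of $B$.

\begin{lemma}\label{lem:alg}
Fix a family of $k\le n$ priors. Let $\eps$ be small, $L=\log(1/\eps)$ and
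$m=\lceil5L/\log L\rceil$. There is a real algebraic set $Z$ of dimension at most $k-1$, defined by
polynomials of degree at most $km$, such that
$$
\int\min\{\dist(f(\theta),Z),K_0\}\,d\mu\le C\{\omega(\eps)+\eps\}.
$$
\end{lemma}

\begin{proof}
The hypothesis of Lemma~\ref{lem:dual} holds with $a=\kappa\{\omega(\eps)+\eps\}$ and $b=K_0/\eps$.
Indeed, use (\ref{eq:L1}) if $E(g)\le\eps$ and admissibility otherwise. Since
$\log\sqrt{m!}\sim5L/2$ and $m=o(L)$, Lemma~\ref{lem:gauss}(a) gives polynomials $p_j$ of degree at
most $m$ with $|p_j-w_j|\le\eps$ on the ball of radius $\sup|f|+K_0$.

Add small linear forms to the $p_j$, keeping $|p_j-w_j|\le2\eps$. By the parametric transversality
theorem, for almost every choice the map $x\mapsto(\nabla p_0(x),\dots,\nabla p_{k-1}(x))$ is
transverse to the manifold of matrices of rank $l$, for each $l<k$. These manifolds have codimension
$(n-l)(k-l)\ge n-k+1$. So the set $Z$ where the gradients are linearly dependent has dimension at
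most $k-1$. It is defined by minors of degree at most $km$.

Let $s(\theta)\ge0$ be the integrand of (\ref{eq:dual}) with $H_\theta$ replaced by
$P_\theta=\sum_jr_j(\theta)p_j$. Then $\int s\,d\mu\le a+4k\eps$. If $s(\theta)<\rho\le K_0$, then
$P_\theta$ exceeds $P_\theta(f(\theta))$ on the sphere of radius $\rho$ about $f(\theta)$, and so has
a critical point inside. Since $r_0=1$, that point lies in $Z$. Hence
$\min\{\dist(f(\theta),Z),K_0\}\le s(\theta)$.
\end{proof}

For $f\in C^\infty([0,1]^d,\R^n)$ and $\ell\ge2$ put
$$
A_\ell(f)=\inf_P\sup_\theta\dist(f(\theta),\{P=0\}),\qquad a_\ell=\exp\{-(\log\ell)^{3/2}\},
$$
where $P$ ranges over the nonzero real polynomials of degree at most $\ell$.

\begin{lemma}\label{lem:generic}
The set of $f$ with $A_\ell(f)>a_\ell$ for infinitely many $\ell$ is residual in
$C^\infty([0,1]^d,\R^n)$.
\end{lemma}

\begin{proof}
The functional $A_\ell$ is 1-Lipschitz for the supremum norm, so
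$\bigcup_{\ell\ge\ell_0}\{A_\ell>a_\ell\}$ is open for each $\ell_0$. To show that it is dense, it is
enough to approximate a polynomial map $f^0$ with $\partial_1f^0_1(0)\ne0$. For small $b\in(0,1]$ the
polynomial map $\Psi(t,z)=f^0(te_1)+(0,z)$ is bi-Lipschitz from $[0,b]\times\R^{n-1}$ onto a slab.

Let $M=C_0\ell$, with $C_0$ a large integer, and divide $[0,1]^n$ into $M^n$ equal cubes. Choose a
smooth $\zeta:\R\to\R^{n-1}$ whose graph meets the middle third of every cube, with
$|\zeta^{(j)}|\le C_jM^{nj}$. A sum of $M^n$ disjoint bumps of width of order $M^{-n}$ does this. Put
$\eta=\exp\{-(\log\ell)^{5/4}\}$ and
$$
f^\ell(\theta)=f^0(\theta)+(0,\eta\,\zeta(\theta_1/b)).
$$
Then $f^\ell\to f^0$ in $C^\infty$, and $f^\ell(bte_1)=\Psi(bt,\eta\zeta(t))$ for $t\in[0,1]$.

Let $P\ne0$ have degree at most $\ell$. The polynomial $P(\Psi(bt,\eta z))$ is nonzero and has degree
at most $\ell\deg f^0$. If its zero set met every cube, the $\sqrt n/M$-neighborhood of that set would
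cover $[0,1]^n$. For $C_0$ large, depending only on $f^0$, this contradicts (\ref{eq:tube}). So it has
no zero within $1/(3M)$ of some point $(t,\zeta(t))$ in the middle third of a cube. Consequently $P$
has no zero within $c\eta/M$ of $f^\ell(bte_1)$. Thus $A_\ell(f^\ell)\ge c\eta/M>a_\ell$ for large
$\ell$.
\end{proof}

\end{document}
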